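# Limits on learning optimal proposals for Approximate Bayesian Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proposal that maximises the effective sample size per simulation in Approximate Bayesian Computation (ABC) depends on the posterior, so in practice a fitted density takes its place. We determine the worst-case efficiency lost in this step, to leading exponential order in the number of parameters $d$. We take a broad Gaussian prior centred at the mode, and assume that the product of prior and posterior is log-concave with curvature known up to a factor $\kappa$. For $\kappa>2$, every family of proposals specified by $e^{o(d)}$ bits loses a factor of at least $\big(\kappa/(2\sqrt{\kappa-1})\big)^{d-o(d)}$ on some problem, even if the posterior is known. For any fixed $\delta>0$, an adaptive scheme comes within $e^{\delta d}$ of this bound using polynomially many accepted samples, with exponentially many simulations and unrestricted computing time. For $\kappa\le2$ the same scheme loses at most $e^{\delta d}$, so there is a sharp transition at $\kappa=2$. Proposals fitted only to $e^{o(d)}$ independent posterior draws lose an exponential factor in the worst case for every $\kappa>1$.

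## 1 Introduction

An ABC importance sampler draws parameters $\theta$ from a proposal $q$, simulates data, and keeps those $\theta$ whose simulations land within a tolerance of the observations. Each retained point is weighted by $\pi/q$, where $\pi$ is the prior. In Sequential Monte Carlo (SMC) versions of the method, $q$ is built from an earlier population, often by adding Gaussian noise to its members (Beaumont et al., 2009; Filippi et al., 2013).

When the posterior $p$ is available, the best choice is known. Fearnhead and Prangle (2012) showed that the geometric mean $q_0\propto\sqrt{p\pi}$ maximises the effective sample size per simulation, and Forrow and Baker (2021) gave optimal designs for individual posterior expectations. Alsing et al. (2018) optimised a related functional and showed, for Gaussian posteriors, that $q_0$ improves on standard kernels by a factor exponential in the number of parameters. They suggest obtaining this gain by substituting a density estimate for $p$. This raises the question of how much of the gain any fitted density can keep.

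Existing theory answers neighbouring questions. Agapiou et al. (2017) and Chatterjee and Diaconis (2018) relate the cost of a given proposal to its divergence from the target, and Cérou et al. (2022) find a single worst-case optimal proposal under an entropy criterion. Query lower bounds for log-concave targets concern the cost of producing a sample (Chewi et al., 2021, 2024; Zhou and Suzuki, 2026), whereas a proposal must also supply its density. For Gaussian proposals, a factor of two in curvature is the classical boundary for finite weight variance (see Geweke, 1989). That observation places no limit on mixtures, heavy-tailed densities or normalising flows.

In this paper we bound all of these at once, using only the number of bits needed to store the proposal. For well-conditioned log-concave problems we obtain the exact exponential rate of the unavoidable loss. The rate is the same for all storage sizes that are superpolynomial and subexponential in $d$, and it vanishes exactly when the condition number is at most two. To our knowledge, neither the rate nor the transition was previously known. The upper bound rests on a sharp inequality (Lemma 3), which says that Gaussians are the hardest smooth targets to cover with a proposal of smaller curvature.

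## 2 Limits on SMC-ABC proposal densities

Fix the tolerance and let $L(\theta)$ be the probability that a simulation at $\theta\in\mathbb R^d$ is accepted. Put $Z=\int\pi L$ and $p=\pi L/Z$. The weight $(\pi/q)\mathbf 1\{\text{accepted}\}$ has mean $Z$ and second moment $ZB[q]$, where $B[q]=\int p\pi/q$. The limiting effective sample size per simulation is therefore $Z/B[q]$. We define the *loss* of a proposal as

$$R[q]=\frac{B[q]}{B[q_0]}=\int\frac{q_0^2}{q}\ \ge 1. \tag{2.1}$$

Alsing et al. (2018) work with $\omega[q]=A[q]/B[q]$, where $A[q]=\int qL/Z$. The extra factor $A[q]$ cancels if the density of accepted points is normalised in their derivation. We show in §2.4.2 that our results hold for $\omega$ as well.

For $\kappa>1$, let $\mathcal V_\kappa$ be the set of functions $V$ with $V(0)=0$ and $\nabla V(0)=0$ such that $V-|\theta|^2/2\kappa$ and $|\theta|^2/2-V$ are convex. The curvature of $V$ thus lies between $1/\kappa$ and $1$, and $|\theta|^2/2\kappa\le V\le|\theta|^2/2$. We consider the problems

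$$\pi=\mathcal N(0,\sigma^2I),\qquad L(\theta)=\ell\,e^{-V(\theta)+|\theta|^2/\sigma^2},\qquad V\in\mathcal V_\kappa, \tag{2.2}$$

where $\sigma^2\ge2\kappa$ and $\ell\in(0,1]$ is the peak acceptance probability. Then $p\pi\propto e^{-V}$, and

$$R_V[q]=J_V^{-2}\int\frac{e^{-V}}{q},\qquad J_V=\int e^{-V/2}.$$

For a broad prior, $V$ is essentially the negative log-posterior.

A *scheme* is a randomised procedure that chooses parameters adaptively, sees whether each simulation is accepted, and returns a density $\hat q$. It may know $d,\kappa,\sigma$ and $\ell$. Define

$$\lambda(\kappa)=\begin{cases}1,&\kappa\le2,\\[2pt] \dfrac{\kappa}{2\sqrt{\kappa-1}},&\kappa>2.\end{cases}$$

Our main result is the following.

**Theorem 1.** *Consider the problems (2.2).*

*(a) Let $\kappa>2$. There is $C=C(\kappa)$ such that, for all $d\ge2$, all $S\ge2$ and every family $\mathcal Q$ of at most $2^S$ densities, some $V\in\mathcal V_\kappa$ satisfies*

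$$R_V[q]\ \ge\ \lambda(\kappa)^d\exp\big(-C\sqrt{d\log S}\big)\qquad\text{for every }q\in\mathcal Q. \tag{2.3}$$

*Likewise, if a scheme makes at most $N$ simulations and accepts at most $n$, with $n\log_2(N+1)\le S$, then for some $V\in\mathcal V_\kappa$ its output obeys (2.3) with probability at least $1-2^{-S}$.*

*(b) Let $\kappa>1$ and $\delta>0$. There are constants $k,C,c>0$, depending only on $\kappa$ and $\delta$, such that for all large $d$ the following holds. There is a scheme which, for every $V\in\mathcal V_\kappa$ and with probability at least $1-e^{-cd}$, makes at most $e^{Cd}/\ell$ simulations, accepts at most $d^k$, and returns $\hat q$ with*

$$R_V[\hat q]\le\lambda(\kappa)^d\,e^{\delta d}.$$

*Its output lies in a fixed family of at most $2^{d^k}$ densities.*

In particular, if $\log S/\log d\to\infty$ and $\log S=o(d)$, then

$$\lim_{d\to\infty}\Big(\inf_{|\mathcal Q|\le2^S}\ \sup_{V\in\mathcal V_\kappa}\ \min_{q\in\mathcal Q}R_V[q]\Big)^{1/d}=\lambda(\kappa).$$

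The bound for families does not depend on how $q$ is selected. It covers any kernel estimate, mixture or flow stored in $S$ bits. It also covers any fixed transformation of such an estimate, including the three plug-in proposals of Alsing et al. (2018).

The scheme in (b) simulates far outside the bulk of the posterior. Posterior draws alone do not suffice, even below the transition.

**Theorem 2.** *For every $\kappa>1$ there is $c=c(\kappa)>0$ such that the following holds for all large $d$. For any rule that computes a density $\hat q$ from at most $e^{cd}$ independent draws from $p$, some problem (2.2) has $R_V[\hat q]\ge e^{cd}$ with probability at least $1-e^{-cd}$.*

We write $\gamma_v=e^{-|\theta|^2/2v}/G_v$ for the density of $\mathcal N(0,vI)$, so that $G_v=v^{d/2}G_1$. We use two elementary facts. By Cauchy–Schwarz, every set $E$ satisfies

$$R[q]\ge q_0(E)^2/q(E). \tag{2.4}$$

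For a fixed $\theta\ne0$ and a uniformly random unit vector $u$,

$$\Pr\big(\sin^2\angle(u,\theta)\le y\big)\le y^{(d-1)/2},\qquad 0\le y\le1. \tag{2.5}$$

Indeed, the squared sine is $\mathrm{Beta}(\frac{d-1}2,\frac12)$, and $\int_0^yx^{a-1}(1-x)^{-1/2}dx\le y^a\int_0^1x^{a-1}(1-x)^{-1/2}dx$.

### 2.1 The lower bound

We hide many directions in which the tails of the posterior are heavier than its bulk suggests. Random intersections of half-spaces have long served as hard examples in Gaussian geometry and learning theory (Nazarov, 2003; Klivans et al., 2008). In this subsection $C$ and $c$ depend only on $\kappa>2$.

#### 2.1.1 Posteriors with hidden tails

Let $M=\lceil2S\rceil$, $t=\sqrt{8\log M}$ and $\chi=1-1/\kappa$. Draw independent uniform unit vectors $u_1,\dots,u_M$. Let $D(\theta)$ be the distance from $\theta$ to the convex set

$$K=\{\theta:\langle u_i,\theta\rangle\le t\text{ for all }i\},$$

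and put

$$V(\theta)=\tfrac12|\theta|^2-\tfrac\chi2D(\theta)^2. \tag{2.6}$$

Both $D^2$ and $|\theta|^2-D^2=\sup_{y\in K}(2\langle\theta,y\rangle-|y|^2)$ are convex, and $D=0$ near the origin. Hence $V\in\mathcal V_\kappa$.

For $v\le2$, a union bound gives $\gamma_v(K^c)\le Me^{-t^2/4}=1/M$. The Gaussian isoperimetric inequality (Borell, 1975) says that half-spaces have the smallest neighbourhoods among sets of given Gaussian measure. It yields $\gamma_v(D>y)\le M^{-1}e^{-y^2/2v}$. Integrating this tail,

$$\mathbb E_{\gamma_v}e^{aD^2/2}\le1+\frac{av}{M(1-av)}\qquad(v\le2,\ 0\le av<1). \tag{2.7}$$

Taking $v=2$ and $a=\chi/2$ gives $J_V\le\kappa G_2$.

#### 2.1.2 Proof of Theorem 1(a)

Set $\rho^2=\kappa/(\kappa-1)$ and $r^2=\kappa-\rho^2$. Then $\chi r^2=\kappa-2>0$. For a unit vector $u$, define the cylinder

$$E_u=\{xu+\theta_\perp:\ \theta_\perp\perp u,\ \ r\sqrt d\le x\le r\sqrt d+1,\ \ |\theta_\perp|\le\rho\sqrt d\}.$$

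On $E_{u_i}$ we have $|\theta|^2\le\kappa d+2r\sqrt d+1$ and $D^2\ge(r\sqrt d-t)_+^2\ge r^2d-2rt\sqrt d$. Thus $V\le d+Ct\sqrt d$ there. By Stirling's formula, the volume of $E_u$ is at least $c\,d^{-1/2}(e\rho^2)^{d/2}G_1$. Since $J_V\le\kappa2^{d/2}G_1$,

$$q_0(E_{u_i})\ge(\rho^2/2)^{d/2}e^{-Ct\sqrt d}\qquad\text{for every }i. \tag{2.8}$$

Every $\theta\in E_u$ has $\sin^2\angle(u,\theta)\le\rho^2/\kappa=1/(\kappa-1)$. For a fixed density $q$, (2.5) therefore gives

$$\mathbb E_u\,q(E_u)\le\varepsilon_d:=(\kappa-1)^{-(d-1)/2}.$$

By Markov's inequality and independence, the probability that $q(E_{u_i})>2\varepsilon_d$ for all $i$ is at most $2^{-M}$. So, with probability at least $1-2^{S-M}\ge1-2^{-S}$, every $q\in\mathcal Q$ has an index $i$ with $q(E_{u_i})\le2\varepsilon_d$. On this event, (2.4) and (2.8) give

$$R_V[q]\ge\Big(\frac{\rho^2\sqrt{\kappa-1}}2\Big)^de^{-Ct\sqrt d}=\lambda(\kappa)^de^{-Ct\sqrt d}.$$

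As $t\le C\sqrt{\log S}$, this proves (2.3).

For a scheme, fix its random seed. The output is then determined by the positions of the acceptances, so it lies in a family of at most $(N+1)^n\le2^S$ densities that does not depend on $V$. Apply the probability bound above for each seed. Fubini's theorem then gives one $V$ for which (2.3) holds with probability at least $1-2^{-S}$. ∎

### 2.2 Attaining the bound

Fix $s>\max(\kappa,2)$ with $\lambda(s)\le\lambda(\kappa)e^{\delta/2}$, and put $m=1/\kappa-1/s>0$. In this subsection $C$ depends only on $\kappa$ and $s$. The constants $C'$ and $c'$ may also depend on $\delta$ and on an accuracy parameter $\eta\in(0,1)$.

Let $W_0=-\log\gamma_s$. Let $\mathcal W$ be the convex set of smooth functions $W$ satisfying

$$\nabla^2W\preceq I/s,\qquad\int e^{-W}\le1,\qquad W\le W_0+1.$$

Integrating the bound $W(\theta+y)\le W(\theta)+\langle\nabla W(\theta),y\rangle+|y|^2/2s$ over $y$ gives

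$$\tfrac s2|\nabla W|^2\le W-\log G_s. \tag{2.9}$$

Hence every $W\in\mathcal W$ satisfies

$$0\le W-\log G_s\le1+|\theta|^2,\qquad|\nabla W|\le1+|\theta|. \tag{2.10}$$

In particular, for random vectors $X,Y$ with second moments at most $Cd$,

$$|\mathbb EW(X)-\mathbb EW(Y)|\le C\sqrt d\,\big(\mathbb E|X-Y|^2\big)^{1/2}. \tag{2.11}$$

Define

$$F(W)=\log\int e^{-V+W}-2\log J_V.$$

The proposal $q\propto e^{-W}$ has $R_V[q]\le e^{F(W)}$. We first show that $\mathcal W$ contains a good proposal, and then show how to find one.

#### 2.2.1 A proposal of smaller curvature

**Lemma 3.** *For every $V\in\mathcal V_\kappa$ there is $W^\circ\in\mathcal W$ with $F(W^\circ)\le d\log\lambda(s)+1$.*

For $V=|\theta|^2/2$ the proposal $\gamma_s$ has loss exactly $\lambda(s)^d$. The lemma says that, up to a constant factor, no other $V$ is worse. The proof uses the weighted Voronoi cells of semi-discrete optimal transport (Aurenhammer et al., 1998).

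*Proof. Step 1: a finite minimum of quadratics.* Suppose

$$U=\min_i\big(\tfrac12|\theta-z_i|^2+v_i\big),$$

with finitely many distinct $z_i$. Let $P_i$ be the polyhedron on which the $i$th term is minimal. After discarding redundant terms, each $P_i$ has positive volume. For a vector $w$ put

$$W_w=\min_i\big(\tfrac1{2s}|\theta-z_i|^2+w_i\big),$$

with corresponding cells $Q_i$. In each family, distinct cells overlap in null sets. Define $a,b>0$ by $a^2=(1-1/s)/2$ and $b^2=1/2s$. Then $4ab=1/\lambda(s)$, and $a+b<1$ because $a^2+b^2=1/2$ and $a\ne b$. Set

$$\alpha_i=e^{w_i-v_i}\int_{P_i}e^{-a^2|\theta-z_i|^2},\qquad\beta_i=e^{-w_i}\int_{Q_i}e^{-b^2|\theta-z_i|^2}.$$

Then $\int e^{-U+W_w}\le\sum\alpha_i$ and $\int e^{-W_w}=\sum\beta_i$.

The continuous function $w\mapsto\sum\alpha_i+\int e^{-W_w}$ tends to infinity if any $w_i\to\pm\infty$, so it has a minimiser. By dominated convergence its partial derivatives are $\alpha_i-\beta_i$. At the minimiser, therefore, $\alpha_i=\beta_i$ for every $i$, and the density $q\propto e^{-W_w}$ satisfies

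$$\int\frac{e^{-U}}q\le\Big(\sum_i\sqrt{\alpha_i\beta_i}\Big)^2. \tag{2.12}$$

Consider the convex sets

$$H_i=aP_i+bQ_i+(1-a-b)z_i.$$

They are pairwise disjoint. Indeed, adding the inequalities that define two cells gives $\langle x-x',z_i-z_j\rangle\ge0$ for $x\in P_i$, $x'\in P_j$, and likewise for $Q_i,Q_j$. For $y\in H_i$ and $y'\in H_j$ with $i\neq j$, it follows that

$$\langle y-y',z_i-z_j\rangle\ge(1-a-b)|z_i-z_j|^2>0.$$

The Prékopa–Leindler inequality (Prékopa, 1973) states that nonnegative measurable functions with $h(\frac{x+y}2)\ge\sqrt{f(x)g(y)}$ for all $x,y$ satisfy $\int h\ge(\int f\int g)^{1/2}$. Take $f,g,h$ to be the restrictions of $e^{-|x|^2/4}$ to $2a(P_i-z_i)$, $2b(Q_i-z_i)$ and $H_i-z_i$. The hypothesis holds by convexity of $|x|^2$, and we obtain

$$(4ab)^{d/2}\sqrt{\alpha_i\beta_i}\le\int_{H_i}e^{-v_i/2-|\theta-z_i|^2/4}\le\int_{H_i}e^{-U/2}.$$

Summing over the disjoint sets $H_i$ and using (2.12),

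$$\int\frac{e^{-U}}q\le\lambda(s)^dJ_U^2. \tag{2.13}$$

*Step 2: general $V$.* For each $y$, the quadratic $V(y)+\langle\nabla V(y),\theta-y\rangle+|\theta-y|^2/2$ lies above $V$ and touches it at $y$. Letting $y$ run through a dense sequence gives finite minima $U_j\downarrow V$, with $J_{U_j}\le J_V$. Let $q_j$ be the densities from Step 1, and put $\widetilde W_j=-\log\frac12(q_j+\gamma_s)$.

Sums of log-convex functions are log-convex, so $|\theta|^2/2s-\widetilde W_j$ is convex. The argument for (2.9) applies with supergradients, and gives $\log G_s\le\widetilde W_j\le W_0+\log2$. Locally uniformly bounded convex functions have a pointwise convergent subsequence. Let $W$ be the resulting limit of $\widetilde W_j$. By Fatou's lemma and (2.13),

$$\int e^{-W}\le1,\qquad\int e^{-V+W}\le2\lambda(s)^dJ_V^2.$$

Finally put $W^\circ(\theta)=\mathbb EW(\theta+\xi/\sqrt d)$ with $\xi\sim\gamma_1$. This function is smooth and has $\nabla^2W^\circ\preceq I/s$. Jensen's inequality gives both $\int e^{-W^\circ}\le1$ and $W^\circ\le W+1/2s$. Since $\log2+1/2s<1$, the lemma follows. ∎

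#### 2.2.2 A finite dictionary

For $W\in\mathcal W$, let $\nu_W$ be the probability density proportional to $e^{-\Phi}$, where $\Phi=V-W$. Because $s>\kappa$, the function $\Phi$ is $m$-strongly convex. Also $|\nabla\Phi|\le1+2|\theta|$. Integration by parts gives

$$d=\mathbb E_{\nu_W}\langle\nabla\Phi,\theta\rangle\ge m\,\mathbb E_{\nu_W}|\theta|^2-\mathbb E_{\nu_W}|\theta|,$$

so $\mathbb E_{\nu_W}|\theta|^2\le Cd$.

Caffarelli's (2000) theorem states that a density with an $m$-strongly convex potential is the image of $\gamma_1$ under an $m^{-1/2}$-Lipschitz map. In particular it satisfies the Poincaré inequality $\operatorname{Var}f\le m^{-1}\mathbb E|\nabla f|^2$.

**Lemma 4.** *For large $d$ there is a set $\mathcal D\subset\mathcal W$, independent of $V$, with $\log|\mathcal D|\le d^{C'}$, such that for all $V\in\mathcal V_\kappa$ and $W\in\mathcal W$,*

$$\min_{W'\in\mathcal D}\mathbb E_{\nu_W}W'\le\inf_{W'\in\mathcal W}\mathbb E_{\nu_W}W'+\eta d.$$

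*Proof.* We use Hermite truncation, as in the entropy estimates of Bizeul and Klartag (2025). Let $\mathsf T$ be the Caffarelli map of $\nu_W$, and let $\mathsf T_j$ be its projection in $L^2(\gamma_1)$ onto polynomial maps of degree at most $j$. Hermite coefficients satisfy $\sum_\alpha|\alpha|f_\alpha^2=\mathbb E|\nabla f|^2$. Applying this to each coordinate gives $\|\mathsf T-\mathsf T_j\|^2\le d/(mj)$.

The map $\mathsf T_j$ lies in a ball of radius $C\sqrt d$ in a space of dimension at most $d(d+1)^j$. Cover that ball by at most $(C\sqrt j)^{d(d+1)^j}$ balls of radius $\sqrt{d/j}$. This sorts the densities $\nu_W$, over all $V$ and $W$, into classes. Within a class the maps differ by at most $C\sqrt{d/j}$ in $L^2(\gamma_1)$. By (2.11), the expectation of any $W'\in\mathcal W$ varies by at most $Cd/\sqrt j$ within a class.

For one representative $\nu$ of each class, put into $\mathcal D$ a function that minimises $\mathbb E_\nu W'$ over $\mathcal W$ to within $1$. The total error is at most $Cd/\sqrt j+1$. It remains to choose the constant $j$ large enough. ∎

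#### 2.2.3 Auxiliary draws from the simulator

**Lemma 5.** *Given $W\in\mathcal W$, for large $d$ one can generate a point $X$ using at most $C'd^2$ accepted simulations, with the following properties. There are coupled variables $\widetilde X$ and $Y\sim\nu_W$ such that:*

1. *$\mathbb E|\widetilde X-Y|^2\le\eta^2d$;*
2. *$\mathbb E\exp(c'|\widetilde X|^2/d)\le2$;*
3. *with probability at least $1-e^{-c'd}$, we have $X=\widetilde X$ and at most $e^{C'd}/\ell$ simulations are used.*

*Proof.* We combine inverse binomial sampling (e.g. van Opheusden et al., 2020) with Langevin steps that use inexact gradients (cf. Dalalyan and Karagulyan, 2019). Fix a small step size $h\le1$.

At a point $\theta$, simulate until $d$ acceptances have occurred, and let $N_\theta$ be the number of simulations. By Chernoff's bound for the binomial distribution, $\log(N_\theta/d)+|\theta|^2/\sigma^2$ estimates $V(\theta)-\log\ell$ to within $h/4$, except with probability $2e^{-c'd}$. Forward differences of step $\sqrt h$ use $d+1$ such estimates. When all are accurate, they give each coordinate of $\nabla V$ to within $\sqrt h$. Subtract the known $\nabla W$ to obtain an estimate $g_j$ of $\nabla\Phi(X_j)$, and iterate

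$$X_0=0,\qquad X_{j+1}=X_j-hg_j+\sqrt{2h}\,\xi_j,\qquad 0\le j<j_*,$$

with independent $\xi_j\sim\gamma_1$. The output is $X=X_{j_*}$.

Define $\widetilde X$ by the same iteration, with every inaccurate estimate replaced by its exact value. For the rest of the proof we consider this corrected run, in which $|g_j-\nabla\Phi(X_j)|\le\sqrt{hd}$ always.

The gradient $\nabla\Phi$ is locally Lipschitz with linear growth. We may therefore let $Y_t$ be the stationary solution of $dY=-\nabla\Phi(Y)\,dt+\sqrt2\,d\mathsf B$, where the Brownian motion $\mathsf B$ has increments $\sqrt h\,\xi_j$. For $t\in[jh,(j+1)h]$, interpolate by

$$X(t)=X_j-(t-jh)g_j+\sqrt2(\mathsf B_t-\mathsf B_{jh}).$$

Put $y(t)=\mathbb E|X(t)-Y_t|^2$ and $u=\|X_j-Y_t\|_{L^2}$. The growth and moment bounds give

$$\|g_j-\nabla\Phi(Y_t)\|_{L^2}\le C(u+\sqrt d),\qquad\|X(t)-X_j\|_{L^2}\le C\sqrt h\,(u+\sqrt d).$$

The noise cancels in $X(t)-Y_t$. Splitting this difference as $(X_j-Y_t)+(X(t)-X_j)$ and using strong convexity,

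$$\tfrac12y'=-\mathbb E\langle X(t)-Y_t,\,g_j-\nabla\Phi(Y_t)\rangle\le-mu^2+\sqrt{hd}\,u+C\sqrt h\,(u+\sqrt d)^2.$$

For small $h$ the right side is at most $-mu^2/2+C\sqrt h\,d$, and also $y\le3u^2+Chd$. Hence $y'\le-my/3+C\sqrt h\,d$. Since $y(0)\le Cd$,

$$y(j_*h)\le C\big(e^{-mj_*h/3}+\sqrt h\big)d.$$

Choosing $h$ and then $j_*$, both independent of $d$, proves property 1.

Since $j_*$ is constant, the recursion gives $\max_j|X_j|\le C'(\sqrt d+\max_j|\xi_j|)$. This proves property 2. Except with probability $e^{-c'd}$, all estimates are accurate and all $|\xi_j|\le2\sqrt d$. On that event every simulated parameter has $|\theta|\le C'\sqrt d$, so $L(\theta)\ge\ell e^{-C'd}$, and each $N_\theta\le2d/L(\theta)$. This proves property 3. ∎

#### 2.2.4 Proof of Theorem 1(b)

The scheme is a conditional gradient iteration (Frank and Wolfe, 1956) that starts from $W_0$. In round $i=0,\dots,T-1$:

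1. Generate $n_1$ independent points by Lemma 5 with $W=W_i$.
2. Let $\widehat W_i$ be the member of $\mathcal D$ with the smallest average over these points.
3. Set $W_{i+1}=(1-\eta)W_i+\eta\widehat W_i$.

The output is $\hat q\propto e^{-W_T}$. It is a weighted geometric mean of $\gamma_s$ and $T$ dictionary elements, so it belongs to a fixed family of at most $|\mathcal D|^T$ densities.

We first analyse the scheme run on the corrected points $\widetilde X$. Bernstein's inequality (Vershynin, 2018, §2.8) bounds by $2e^{-c'n_1}$ the probability that an average of $n_1$ independent variables of bounded sub-exponential norm deviates from its mean by more than $\eta$. By (2.10) and property 2, it applies to $(W'(\widetilde X)-\log G_s)/d$ for each $W'\in\mathcal D$.

Take $n_1=\lceil C'(\log|\mathcal D|+d)\rceil$. With probability at least $1-2Te^{-d}$, all averages in all rounds are then within $\eta d$ of their conditional means. Property 1, (2.11) and Lemma 4 give

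$$\mathbb E_{\nu_{W_i}}\widehat W_i\le\mathbb E_{\nu_{W_i}}W^\circ+C\eta d. \tag{2.14}$$

Along a segment from $W$ to $W'$ in $\mathcal W$, the first derivative of $F$ is $\mathbb E_\nu(W'-W)$ and the second is $\operatorname{Var}_\nu(W'-W)$, where $\nu$ is the density attached to the current point. The variance is at most $Cd$, by the Poincaré inequality and (2.10). In particular $F$ is convex, so

$$\mathbb E_{\nu_{W_i}}(W^\circ-W_i)\le F(W^\circ)-F(W_i).$$

Put $\Delta_i=F(W_i)-d\log\lambda(s)-1$. Taylor's theorem, (2.14) and Lemma 3 yield

$$\Delta_{i+1}\le(1-\eta)\Delta_i+C\eta^2d.$$

Also $\Delta_0\le\log(G_sG_{1/m}/G_2^2)\le Cd$. Therefore $\Delta_T\le C\big((1-\eta)^T+\eta\big)d$. Choose $\eta$ and then $T$, independently of $d$, so that this is at most $\delta d/4$. For large $d$,

$$R_V[\hat q]\le e^{F(W_T)}\le\lambda(\kappa)^de^{\delta d}.$$

Only $Tn_1$ points are generated, and this number is polynomial in $d$. By property 3 and a union bound, the actual scheme agrees with the corrected one and respects the stated budgets, except with exponentially small probability. ∎

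### 2.3 Proposals fitted to posterior draws

To prove Theorem 2 we tilt the problem in a shell where $q_0$ has its mass and $p$ has almost none. Constants here depend only on $\kappa$.

Choose $a\in(1/\kappa,1)$, and put $v_1=(a-1/2\kappa)^{-1}$ and $v_2=2/a$. Then $v_1<v_2$. Choose radii

$$\sqrt{v_1}<r_1<r_2<\sqrt{v_2},\qquad r_3=2\sqrt{v_2}.$$

Let $\psi$ be a smooth, compactly supported function that is $0$ on $[0,r_1]$ and $1$ on $[r_2,r_3]$. For a unit vector $u$ define

$$V_u(\theta)=\tfrac a2|\theta|^2-\tau a\sqrt d\,\langle u,\theta\rangle\,\psi(|\theta|/\sqrt d).$$

The Hessian of $x\mapsto\langle u,x\rangle\psi(|x|)$ has operator norm bounded independently of $d$ and $u$. Hence $V_u\in\mathcal V_\kappa$ for a sufficiently small constant $\tau\in(0,1)$.

On the ball $|\theta|<r_1\sqrt d$, the posterior is proportional to $\gamma_v$, where $v=(a-1/\sigma^2)^{-1}\le v_1$. On the shell $r_2<|\theta|/\sqrt d<r_3$, the density $q_0$ is proportional to that of $\mathcal N(\tau\sqrt d\,u,v_2I)$.

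We claim that each of $p$ and $q_0$ is exponentially close to its Gaussian in total variation. Let $\mu$ be either density and $E$ its region. Let $E'$ be the set of points at distance at least $1$ from $E^c$. The Gaussian gives $E'$ mass at least $1-e^{-c_1d}$. Since $\mu$ has a $(1/2\kappa)$-strongly convex potential, the Poincaré inequality for $f=\min(1,\operatorname{dist}(\cdot,E^c))$ gives

$$\mu(E')\,\mu(E^c)\le\operatorname{Var}_\mu f\le2\kappa\,\mu(E\setminus E')\le4\kappa e^{-c_1d}\mu(E').$$

Thus $\mu(E^c)\le4\kappa e^{-c_1d}$. The two laws have the same conditional distribution on $E$, so the claim follows.

Consider the cone $\Gamma_u=\{\theta:\langle u,\theta\rangle\ge\tau|\theta|/2r_3\}$. By the claim, $q_0(\Gamma_u)\ge1/2$ for large $d$. Now take $u$ uniform, and suppose first that the rule is given draws from $\gamma_v$. Its output is then independent of $u$, so (2.5) gives $\mathbb E\,\hat q(\Gamma_u)\le e^{-2c_2d}$ for some $c_2>0$. By Markov's inequality and (2.4), $R_{V_u}[\hat q]\ge e^{c_2d}/4$ with probability at least $1-e^{-c_2d}$.

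Replacing the $n\le e^{cd}$ Gaussian draws by posterior draws changes this probability by at most $n(4\kappa+1)e^{-c_1d}$. Take $c$ small enough, and fix a $u$ for which the probability is at least its average. ∎

### 2.4 Examples

#### 2.4.1 Nearly Gaussian posteriors and the standard kernel

The first few rates are $\lambda(3)\approx1.061$, $\lambda(4)\approx1.155$ and $\lambda(5)=1.25$. Since $\lambda(\kappa)\to\infty$, log-concavity alone does not allow any bound of the form $C^d$ on the loss of families with subexponential storage.

The hard problems (2.6) are almost Gaussian. Let $v_\sigma=(1-1/\sigma^2)^{-1}$. Their posteriors are proportional to $\gamma_{v_\sigma}e^{\chi D^2/2}$, so (2.7) shows that $p$ is within $2\kappa/M$ of $\gamma_{v_\sigma}$ in total variation. For any $s>\kappa$, (2.7) with $v=s/(s-1)$ and the bound $J_V\ge G_2$ also give

$$R_V[\gamma_s]\le\frac{G_sG_v}{G_2^2}\,\mathbb E_{\gamma_v}e^{\chi D^2/2}\le C(\kappa,s)\,\lambda(s)^d. \tag{2.15}$$

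On these problems an overdispersed Gaussian already comes arbitrarily close to the rate in Theorem 1(a).

The case $\kappa=3$ bears directly on the comparison made by Alsing et al. (2018). In the large-population limit, the rule of Beaumont et al. (2009) convolves the posterior with a Gaussian of twice its variance. For an exactly Gaussian posterior and a broad prior, this loses $\lambda(3)^d$, which is the gain offered by $q_0$.

On the problems (2.6) with $\kappa=3$, use the bulk variance $v_\sigma$ in this rule. We have $p\ge c\,\gamma_{v_\sigma}$, and hence $p*\gamma_{2v_\sigma}\ge c\,\gamma_{3v_\sigma}$. For fixed $\sigma$, (2.15) bounds the loss of this proposal by $C\lambda(3v_\sigma)^d$. So for every family of $e^{o(d)}$-bit proposals there is a problem on which no member improves on the standard kernel by more than

$$\big(\lambda(3v_\sigma)/\lambda(3)\big)^d\,e^{o(d)}.$$

The base tends to $1$ as the prior widens. The exponential advantage over the standard kernel therefore cannot be guaranteed once the tail curvature may fall to a third of its central value.

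#### 2.4.2 The efficiency functional of Alsing et al.

Since $L\le\ell$, every proposal has $\omega[q]\le\ell/(ZB[q])$. Conversely, let $q^+=\frac12(q+\gamma_{1/d})$. Then $B[q^+]\le2B[q]$. From $L\ge\ell e^{-|\theta|^2/2}$ and Jensen's inequality, $A[q^+]\ge\ell/(2\sqrt e\,Z)$. Hence $\omega[q^+]\ge\ell/(7ZB[q])$.

Writing $\omega^*=\sup_q\omega[q]$ and applying these bounds to $q$ and to $q_0$, we find

$$\frac{\omega^*}{\omega[q]}\ge\frac{R[q]}7,\qquad\frac{\omega^*}{\omega[q^+]}\le7R[q].$$

Theorems 1 and 2 thus hold, up to a factor of $7$, with $\omega^*/\omega$ as the loss. In Theorem 1(b) one returns $\hat q^+$.

## 3 Conclusions

For the log-concave problems (2.2), we have found the exact exponential price of replacing the optimal ABC proposal by one of manageable size. It is zero for $\kappa\le2$, and a factor $\kappa/(2\sqrt{\kappa-1})$ per parameter for $\kappa>2$. Polynomially many accepted samples approach this rate arbitrarily closely, and no subexponential amount of storage improves it. Fitting to subexponentially many posterior draws is exponentially suboptimal in the worst case for every $\kappa>1$.

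These are worst-case statements about the limiting effective sample size, which is sensitive to far tails. They do not bound the error of an individual estimate at a finite budget, and they do not cover proposals that go on calling the simulator. The scheme of §2.2 assumes that the mode and curvature bounds are known, and it is not computationally practical. Whether the rate $\lambda(\kappa)$ can be approached with polynomial computation outside the simulator remains open.
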